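\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The error of decomposition in networks of fixed-cycle intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boon and van Leeuwaarden approximate a network of fixed-cycle traffic lights by treating the platoons of successive cycles as independent. We study the sign and the size of the resulting error for acyclic networks with at most one route between any two lights, and with external arrivals that are independent across cycles and independent or positively dependent within a cycle. Platoons that straddle two downstream cycles are split. If each light discharges at most one vehicle per slot, the predicted mean total queue length $D$ is a lower bound for the true value $T$, for all green times, offsets, turning probabilities and stable loads. If vehicles also arrive in single file, then $T\le C(1+D)^h$, where $h$ is the number of lights on a longest route and $C$ depends only on the cycle length and the number of lights. The exponent $h$ is sharp, already on a green wave. On a green wave with equal side flows and load approaching one, $T$ can grow linearly in $h$ while $D$ grows at most logarithmically, for Bernoulli as well as Poisson arrivals. Counterexamples show that the lower bound can fail when routes rejoin or when several vehicles pass in one slot.
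\end{abstract}

\section{Introduction}

A traffic light turns a random stream of vehicles into platoons, and these platoons determine the delay at the next light. For one light in isolation, the fixed-cycle traffic-light (FCTL) queue has been solved in detail \cite{darroch,vl,bjlt}. For networks, Boon and van Leeuwaarden \cite{bvl} proposed to compute the joint distribution of the departures in one cycle, and to feed independent copies of this vector to the next light. The structure within a platoon is kept, and the dependence between platoons is dropped.

Table 2 of \cite{bvl} compares this method with simulation for a road with ten intersections and side traffic. None of the twenty predictions exceeds the simulated mean queue length, and the gap widens along the road. At the last light of the green wave, the prediction is $1.323$ and the simulated value is $2.192$. This suggests two questions. Is the decomposition always optimistic, and by how much can it be wrong? We write $T$ for the true mean number of queued vehicles in the network and $D$ for the predicted number.

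\vspace{.3cm}
\noindent{\bf Sign of the error.}
Decomposition is a standard tool for queueing networks \cite{kuehn,whitt,whittyou} and for signalized roads \cite{tarko}. It is usually justified by simulation and by limit theorems. We prove a guarantee that holds at every stable load. Suppose that there is at most one route between any two lights, that at most one vehicle passes a light per slot, and that external arrivals are independent across cycles and independent or positively dependent within a cycle. Then the decomposition never overestimates the mean delay accumulated up to any given light, and in particular $D\le T$ (Theorem \ref{thm:sign}). We make one change to the algorithm: a platoon that straddles two downstream cycles is split rather than wrapped around. This case does not occur in the examples of \cite{bvl}.

The closest earlier results belong to the literature on Ross's conjecture \cite{ross}, where convex and supermodular orders show that more variable or more dependent input causes longer queues; see \cite{rolski,meester,leskela}. Convexity also yields upper bounds for the delay in tree networks \cite{mitzenmacher}. We use the same principle, together with a classical correlation inequality. What has to be shown here is that the dependence created by the lights themselves has the right sign, and that the comparison survives when the approximation is repeated on every link. We are not aware of an earlier result of this kind for the method of \cite{bvl}.

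The simulations in \cite{bvl} use Poisson arrivals and let a whole batch pass an empty green light in one slot. In that setting $D\le T$ is false in general, as we show with two lights. It does hold on a green wave with such batches on the main road, provided that side traffic turns in one vehicle at a time (Theorem \ref{thm:batch}).

\vspace{.3cm}
\noindent{\bf Size of the error.}
Suresh and Whitt \cite{suresh} showed that two-moment decompositions can miss variability that resurfaces at a downstream bottleneck, and Newell \cite{newell} stressed that the random delays along an arterial cannot be evaluated light by light. We find the worst-case order of this effect for the method of \cite{bvl}. If, in addition to the assumptions above, vehicles arrive in single file, then
\[
D\le T\le n^3\big(68c^2(1+D/h)\big)^h ,
\]
where $n$ is the number of lights, $c$ the cycle length and $h$ the number of lights on a longest route (Theorem \ref{thm:size}). The exponent $h$ cannot be lowered. It is attained on the green wave of \cite{bvl} with suitable arrival rates. On the same road, equal side flows can give $T\ge 2h-20$ while $D=O(\log h)$. Both constructions work for Bernoulli arrivals and for the original model with Poisson batches (Theorem \ref{thm:sharp}).

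\vspace{.3cm}
\noindent{\bf Outline of the paper.}
Section \ref{sec:model} describes the network and the decomposition, and works out a small example. Section \ref{sec:sign} establishes the lower bound and Section \ref{sec:size} the upper bound. Section \ref{sec:wave} treats green waves, and Section \ref{sec:concl} concludes. The counterexamples are in the appendix.

\section{Networks of FCTL queues}\label{sec:model}

We list the assumptions in Subsection \ref{s21} and define the decomposition in Subsection \ref{s22}. Subsection \ref{s23} gives a network for which $D$ and $T$ are both explicit.

\subsection{Model description}\label{s21}

\begin{ass}[Network assumption]\label{a:net}
Time is divided into slots. There are $n$ lights with unlimited waiting room and a common cycle length $c$. A cycle of light $v$ consists of $g_v$ green slots followed by $c-g_v$ red slots, and the offsets are arbitrary. A vehicle leaving light $u$ proceeds to light $v$ with probability $p_{uv}$, independently of everything else, and arrives after a fixed integer travel time. With probability $1-\sum_vp_{uv}$ it leaves the network. The links $u\to v$ with $p_{uv}>0$ form an acyclic graph with at most one directed path from any light to any other.
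\end{ass}

This covers a main road with side traffic turning on and off, as well as all trees. We write $u\preceq v$ if $u=v$ or there is a path from $u$ to $v$. Let $\pi_{uv}$ be the product of the turning probabilities along this path, with $\pi_{vv}=1$, and $\pi_{uv}=0$ if there is no path. Let $h$ be the largest number of lights on a path.

\begin{ass}[Arrival assumption]\label{a:arr}
External arrivals at different lights are independent. At each light they are i.i.d.\ from cycle to cycle, with finite variance. Within a cycle, the numbers of arrivals in the $c$ slots are nondecreasing functions of finitely many independent real random variables. With $\alpha_u$ the mean number of external arrivals per cycle at $u$,
\[
\mu_v:=\sum_u\pi_{uv}\alpha_u<g_v\qquad\text{for all }v.
\]
\end{ass}

Independent slots with arbitrary rates are a special case. We call $\delta_v=g_v-\mu_v$ the \emph{slack} of light $v$.

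Let $Y_v(t)$ and $O_v(t)$ be the numbers of arrivals and departures at $v$ in slot $t$, and let $X_v(t)=X_v(t-1)+Y_v(t)-O_v(t)$ be the queue length at the end of that slot. Put $\gamma_v(t)=1$ in green slots and $\gamma_v(t)=0$ in red slots. Under the \emph{FCTL rule} of \cite{bvl}, the output in a green slot is $1$ if $X_v(t-1)>0$ and $Y_v(t)$ otherwise. The following variant is the usual one for turning flows; see \cite[Section 2.3]{bjlt}.

\begin{ass}[Unit discharge assumption]\label{a:unit}
$O_v(t)=\min\{\gamma_v(t),\,X_v(t-1)+Y_v(t)\}$.
\end{ass}

\begin{ass}[Single file assumption]\label{a:file}
There is at most one external arrival per slot at each light. The green periods of the lights that feed $v$, shifted by their travel times, are disjoint from each other and from the slots in which $v$ can receive external arrivals.
\end{ass}

Under Assumption \ref{a:file} we have $Y_v(t)\le1$, so the FCTL rule and unit discharge coincide. The networks in \cite{bvl} satisfy all four assumptions when the external arrivals are Bernoulli.

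\subsection{Decomposition approach}\label{s22}

A \emph{block} of the link $u\to v$ is a maximal interval of slots that lies within one cycle of $u$ and, after adding the travel time, within one cycle of $v$.

\begin{algorithm}[ht]
\caption{Decomposition}\label{alg}
\begin{algorithmic}[1]
\For{each light $v$, from upstream to downstream}
\For{each link $u\to v$}
\State Take the steady-state output process already found for $u$
\State Make its blocks independent, keeping the distribution of each block
\State Keep each vehicle with probability $p_{uv}$ and add the travel time
\EndFor
\State Superpose these streams and the external arrivals at $v$, all independent
\State Find the steady-state queue length $\hat X_v(t)$ and the output of $v$ for this input
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg} the input of each light is i.i.d.\ from cycle to cycle, as the analysis in \cite{bvl} requires. For the networks considered there, it is Algorithm 3 of \cite{bvl} whenever each upstream green period arrives within one downstream cycle. Otherwise we make the two parts of the platoon independent, whereas \cite{bvl} wraps them into one cycle.

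Let $x_v$ be the steady-state mean queue length at $v$, that is, the long-run time average of $\E[X_v(t)]$ in a network that starts empty. Let $\hat x_v$ be the average of $\E[\hat X_v(t)]$ over a cycle. Then
\[
T=\sum_vx_v,\qquad D=\sum_v\hat x_v .
\]

\subsection{Motivating example}\label{s23}

Take $h$ synchronized lights in a line, with $c=2$, $g=1$, zero travel times and no exits before the last light. At light $i$ a vehicle arrives in the red slot with probability $\alpha_i$, so that $\mu_i=\alpha_1+\dots+\alpha_i$ and $\mu_0=0$.

Recall that the recursion $W'=(W+A-1)^+$ has stationary mean $\E[A(A-1)]/(2-2\E[A])$. In the decomposition, the overflow at light $i$ (the queue at the end of green) follows this recursion, with $A$ a sum of two independent Bernoulli variables with means $\mu_{i-1}$ and $\alpha_i$. In the network, the sum of all overflows follows it, with $A$ the total number of external arrivals. Therefore
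\[
D=\frac{\mu_h}{2}+\sum_{i=1}^h\frac{\mu_{i-1}\alpha_i}{1-\mu_i},
\qquad
T=\frac{\mu_h}{2}+\sum_{i=1}^h\frac{\mu_{i-1}\alpha_i}{1-\mu_h}.
\]
The decomposition divides each term by the local slack, and the network divides it by the slack of the bottleneck. For $h=10$ and $\alpha_i=0.09$ we find $D\approx2.07$ and $T\approx4.10$.

If $\alpha_i=\rho/h$ and $h\to\infty$, the two sums tend to $-\log(1-\rho)-\rho$ and $\rho^2/(2-2\rho)$. These are the displacement costs per cell of uniform hashing and of linear probing \cite{knuth}. The analogy describes what the decomposition misses: full green periods come in clusters, as occupied cells do under linear probing.

\section{Sign of the error}\label{sec:sign}

In this section Assumptions \ref{a:net}--\ref{a:unit} are in force. Subsection \ref{s31} reduces the problem to a tree and a finite time horizon. Subsection \ref{s32} derives two comparison lemmas, which Subsection \ref{s33} applies to one link at a time.

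\subsection{Preliminaries}\label{s31}

Fix a light $v$. Only the lights $u\preceq v$ affect it, both in the network and in the decomposition. Since paths are unique, they form a tree directed towards $v$. By shifting the clock of each light by its total travel time to $v$, we may assume that all travel times in this tree are zero.

The flow on the link $u\to w$ in slot $t$ is then $\xi_u(t)O_u(t)$, where the $\xi_u(t)$ are independent Bernoulli variables with mean $p_{uw}$. For use in Section \ref{sec:wave}, we allow in this section any distribution on $\{0,1,\dots\}$ with finite mean $p_{uw}$.

Unit discharge gives
\begin{equation}\label{eq:loynes}
X_u(t)=\sup_{s\le t}\sum_{k=s+1}^t\big(Y_u(k)-\gamma_u(k)\big).
\end{equation}
Hence all $X_u(t)$ and all $O_u(t)$ are nondecreasing functions of the arrivals at $u$. If the network is empty at time $-m$, its queue lengths therefore increase to their steady-state versions as $m\to\infty$. This is the construction of Loynes \cite{loynes}.

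The decomposition has a similar construction. Define a \emph{copy} of light $w$ recursively. It has its own external arrivals and its own variables $\xi_u(t)$ for the incoming links. For each link $u\to w$ and each block, it has a separate independent copy of $u$, which supplies the output of $u$ during that block. Let all copies be empty at time $-m$. Then the output of a copy up to time $t$ is a nondecreasing function of finitely many independent variables. All queue lengths and outputs also increase with $m$. By \eqref{eq:loynes} and induction from upstream to downstream, their limits have the distributions computed by Algorithm \ref{alg}.

\subsection{Two comparison lemmas}\label{s32}

Fix $J=\{-m+1,\dots,t\}$. For $b\in J$, let $e_b$ be the arrival pattern with a single vehicle, in slot $b$. Call a function $\varphi:\{0,1,\dots\}^J\to\mathbb R$ \emph{regular} if
\[
\Delta_b\varphi(y):=\varphi(y+e_b)-\varphi(y)
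\]
is nonnegative, nonincreasing in $b$, and nonincreasing in every coordinate of $y$. Thus an extra vehicle counts for less when it comes later or meets more traffic. The function $\sum_{b\in J}y_b$ is regular. Regular functions grow at most linearly, so the expectations below are finite. We check that three operations preserve regularity.

First, let $L(y)$ be the output pattern of an initially empty light with input $y$. Let $\tau(y,b)$ be the first green slot in $J$, from $b$ onwards, that is unused under $y$. An extra arrival in slot $b$ raises the queue by one until that slot, and then causes one extra departure. Hence
\[
\Delta_b(\varphi\circ L)(y)=\Delta_{\tau(y,b)}\varphi\big(L(y)\big),
\]
where we put $\tau=\infty$ and $\Delta_\infty\varphi=0$ if there is no such slot. Since $L$ is nondecreasing, $\tau$ is nondecreasing in both $y$ and $b$. It follows that $\varphi\circ L$ is regular.

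Second, let $y^*$ arise from $y$ by replacing every vehicle by an independent number of vehicles distributed as $\xi$. The increment of $y\mapsto\E[\varphi(y^*)]$ in slot $b$ is
\[
\E\big[\varphi(y^*+\xi e_b)-\varphi(y^*)\big]=\E\Big[\sum_{k=0}^{\xi-1}\Delta_b\varphi(y^*+ke_b)\Big].
\]
The right side is nonnegative and nonincreasing in $y$. The left side is nonincreasing in $b$, as we see by moving the $\xi$ vehicles to a later slot one at a time.

Third, translates and mixtures of regular functions are regular. We thus have the following lemma.

\begin{lemma}\label{lem:reg}
If $\varphi$ is regular, then so are the functions $\varphi(L(y))$, $\E[\varphi(y^*)]$ and $\E[\varphi(y+Z)]$, for any random arrival pattern $Z$ with finite mean.
\end{lemma}

Next, let $O=(O^1(\omega),O^2(\omega))$ be a bounded pattern with two blocks, each a nondecreasing function of a vector $\omega$ of finitely many independent variables. Let $\omega'$ be an independent copy of $\omega$. We pass from $(O^1(\omega),O^2(\omega))$ to $(O^1(\omega),O^2(\omega'))$ by replacing the coordinates in the argument of $O^2$ one at a time.

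Consider the step for coordinate $j$, and condition on all other coordinates. Let $H(a,b)$ be the value of a regular function $\varphi$ when coordinate $j$ equals $a$ in the first block and $b$ in the second. The increments of $\varphi$ are nonincreasing and both blocks are monotone, so
\[
H(a,a)+H(b,b)\le H(a,b)+H(b,a).
\]
Taking $a=\omega_j$ and $b=\omega'_j$ gives $\E[H(\omega_j,\omega_j)]\le\E[H(\omega_j,\omega_j')]$. No step therefore lowers the mean of $\varphi$. If there are more than two blocks, we detach the first, condition on its value, and repeat. This is the classical argument behind the inequalities of Harris \cite{harris} and Lorentz (see \cite{tchen}), and it gives the second lemma.

\begin{lemma}\label{lem:cut}
Let $O$ be a bounded pattern that is a nondecreasing function of finitely many independent variables. Let $\tilde O$ have independent blocks with the same distributions as the blocks of $O$. Then $\E[\varphi(O)]\le\E[\varphi(\tilde O)]$ for every regular $\varphi$.
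\end{lemma}

\subsection{Cutting the links}\label{s33}

Number the lights of the tree $1,\dots,\ell$ from upstream to downstream, so that $v$ comes last. Let $\mathcal H_j$ be the system, empty at time $-m$, in which the outputs of lights $1,\dots,j$ have their blocks made independent before they are passed on. Then $\mathcal H_0$ is the network, and $\mathcal H_{\ell-1}$ is the decomposition started at time $-m$. Let $N_w$ be the number of departures from light $w$ during $J$.

Compare $\mathcal H_{j-1}$ with $\mathcal H_j$. In both systems, all links upstream of $j$ have been cut. By Subsection \ref{s31}, the output of $j$ can be written as a nondecreasing function of independent variables. In neither system has a later link on the path from $j$ to $v$ been cut. The streams that join this path are external or come from disjoint subtrees. They are therefore independent of each other and of the output of $j$, and they have the same distribution in both systems.

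Let $\varphi(y)$ be the mean of $N_v$ when light $j$ passes on the pattern $y$. We obtain $\varphi$ from the function $\sum_by_b$ by applying the operations of Lemma \ref{lem:reg} along the path, from $v$ back to $j$. So $\varphi$ is regular, and by Lemma \ref{lem:cut} the mean of $N_v$ is at least as large in $\mathcal H_j$ as in $\mathcal H_{j-1}$. Combining all steps,
\begin{equation}\label{eq:thr}
\E[N_v]\le\E[\hat N_v].
\end{equation}

Let $a_w$ be the mean number of external arrivals at $w$ during $J$. Conservation of vehicles gives $\E[N_w]=a_w+\sum_{u\to w}p_{uw}\E[N_u]-\E[X_w(t)]$, and hence
\[
\E[N_v]=\sum_u\pi_{uv}\big(a_u-\E[X_u(t)]\big).
\]
The same identity holds in the decomposition, since cutting a link preserves its mean flow. So \eqref{eq:thr} says that $\sum_u\pi_{uv}\E[\hat X_u(t)]\le\sum_u\pi_{uv}\E[X_u(t)]$. We let $m\to\infty$, use monotone convergence, and average over a cycle to get \eqref{eq:main} below.

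Finally, let $q_v=1-\sum_wp_{vw}$ be the probability of leaving the network after light $v$. Every vehicle leaves exactly once, so $\sum_v\pi_{uv}q_v=1$ for all $u$. Multiplying \eqref{eq:main} by $q_v$ and summing over $v$ gives $D\le T$. We have proved our first main result.

\begin{theorem}\label{thm:sign}
Under Assumptions \ref{a:net}--\ref{a:unit}, for every light $v$,
\begin{equation}\label{eq:main}
\sum_u\pi_{uv}\hat x_u\le\sum_u\pi_{uv}x_u .
\end{equation}
In particular, $D\le T$.
\end{theorem}

\begin{rem}
By Little's law, the right side of \eqref{eq:main} is $\mu_v/c$ times the mean delay that a vehicle has accumulated when it leaves $v$. The accumulation matters: the inequality $\hat x_v\le x_v$ for a single light can fail, as the appendix shows.
\end{rem}

\begin{rem}
The case $g=c=1$ includes buffered banyan networks of $k\times k$ switches, with uniform destinations and Bernoulli input of rate $p$. Algorithm \ref{alg} then becomes the approximation of Kruskal and Snir \cite{ks}, which assigns to every stage the mean waiting time $(1-1/k)p/(2-2p)$. By Theorem \ref{thm:sign}, the true mean waiting time accumulated over the first $j$ stages is at least $j$ times this value.
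\end{rem}

\section{Size of the error}\label{sec:size}

We now add Assumption \ref{a:file}. In Subsection \ref{s41} we show that the decomposition can lose much variance at a light only if it predicts a long queue there. In Subsection \ref{s42} we bound the true queues by the variance that enters the network, and combine the two estimates.

\subsection{Variance lost at one light}\label{s41}

Consider one light of the decomposition in steady state, and drop its index. Let $X$ be the queue at the start of a cycle, and let $G$ and $R$ be the numbers of arrivals in the green and red periods of that cycle. The pair $(G,R)$ is independent of $X$, with $G\le g$ and $G+R\le c$. As at most one vehicle arrives per slot, the number of departures $M$, the overflow $W$ and the next state $X'$ are
\[
M=\min\{g,X+G\},\qquad W=(X+G-g)^+,\qquad X'=W+R .
\]
This chain has bounded jumps and drift $-\delta$ above level $g$, so all its moments are finite. The queue does not grow during green and does not shrink during red, so $\E[W]\le\hat x$. Put $V=\Var(G+R)$.

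Since $\E[M]=g-\delta$ and $MW=gW$, we have $\Cov(M,W)=\delta\E[W]$. Taking variances in $X+G=M+W$ and $X'=W+R$, and using $\Var X'=\Var X$, gives
\[
\Var G+\Var R+2\Cov(W,R)=\Var M+2\delta\E[W].
\]
Given $X$, both $W$ and $R$ are limits of bounded nondecreasing functions of independent variables, by Subsection \ref{s31}. Such functions are nonnegatively correlated \cite{harris}. As $R$ is independent of $X$, it follows that $\Cov(W,R)\ge0$. Hence
\begin{equation}\label{eq:var}
V\le2\Var G+2\Var R\le2\Var M+4\delta\E[W].
\end{equation}

The variable $g-M$ takes values in $\{0,\dots,g\}$ and has mean $\delta$, so $\delta-\delta^2\le\Var M\le g\delta$. The upper bound turns \eqref{eq:var} into
\begin{equation}\label{eq:v1}
V\le(2g+4\E[W])\,\delta .
\end{equation}
If $\delta\le1/2$, the lower bound gives $\delta\le2\Var M$, and so
\begin{equation}\label{eq:v2}
V\le(2+8\E[W])\Var M .
\end{equation}

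Now let $\delta>1/2$, and put $Z=(X-g)^+$ and $Z'=(X'-g)^+$. If $X>g$, then $Z'=(Z+G+R-g)^+$. If $X\le g$, then $Z'\le c\,\mathbf 1_{\{X'>g\}}$. Squaring and taking expectations,
\[
\E[Z'^2]\le\E[Z^2]-2\delta\E[Z]+2c^2\,\P(X>g),
\]
so that $\delta\E[Z]\le c^2\P(M=g)$. Also $W\le Z+g\mathbf 1_{\{M=g\}}$ and $\Var M\ge\delta^2\P(M=g)$. Therefore $\delta\E[W]\le2c^2\P(M=g)\le8c^2\Var M$, and \eqref{eq:var} gives
\begin{equation}\label{eq:v3}
V\le(2+32c^2)\Var M .
\end{equation}
Together, \eqref{eq:v1}--\eqref{eq:v3} yield the following lemma.

\begin{lemma}\label{lem:var}
At every light $u$ of the decomposition, $V_u\le34c^2(1+\hat x_u)\min\{\delta_u,\Var M_u\}$.
\end{lemma}

Let $\sigma_i^2$ be the variance of the number of external arrivals per cycle at light $i$, and let
\[
\nu_i=\sigma_i^2+\sum_{u\to i}p_{ui}(1-p_{ui})\mu_u
\]
be the variance that enters at $i$ through external arrivals and turning. A cycle of $i$ contains at most two blocks of the link $u\to i$, which together cover each slot of the cycle of $u$ once. The variances of their counts before thinning add up to at least $\frac12\Var M_u$. Hence
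\[
V_i\ge\nu_i+\tfrac12\sum_{u\to i}p_{ui}^2\Var M_u .
\]
By Lemma \ref{lem:var}, $p_{ui}^2V_u\le68c^2(1+\hat x_u)V_i$ on every link. We multiply these inequalities along a path, use the bound in terms of the slack at its last light, and obtain
\begin{equation}\label{eq:path}
\frac{\pi_{iw}^2\,\nu_i}{\delta_w}\le\prod_{i\preceq u\preceq w}68c^2(1+\hat x_u)\qquad\text{for all }i\preceq w .
\end{equation}

\subsection{Queue lengths in the network}\label{s42}

Fix $v$ and consider the true network on the tree of Subsection \ref{s31}, empty at time $0$. We share out the slack of each light among the lights upstream of it, by setting
\[
\varepsilon_i=\min_{i\preceq w\preceq v}\frac{\delta_w}{n\pi_{iw}},\qquad r_i=\frac{\alpha_i+\varepsilon_i}{c}.
\]
Then $\varepsilon_i\le c$, and $\sum_{i\preceq w}\pi_{iw}r_i\le g_w/c$ for every $w\preceq v$. Define
\[
B_i(t)=Y_i(t)-\sum_{u\to i}p_{ui}O_u(t),\qquad
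U_i(t)=\max_{0\le s\le t}\sum_{k=s+1}^t\big(B_i(k)-r_i\big).
\]
By Assumption \ref{a:file}, $|B_i(t)|\le1$.

Let $\beta_k$ be the sum of $B_i$ over the $k$-th complete cycle of light $i$. Given the output processes of the lights that feed $i$, the $\beta_k$ are independent with mean $\alpha_i$. Moreover $\Var\beta_k\le\nu_i$, because these outputs are dominated by their steady-state versions. The sequence defined by $\Lambda_0=0$ and $\Lambda_k=(\Lambda_{k-1}+\beta_k-\alpha_i-\varepsilon_i)^+$ therefore satisfies
\[
\E[\Lambda_k^2]\le\E[\Lambda_{k-1}^2]-2\varepsilon_i\E[\Lambda_{k-1}]+\nu_i+\varepsilon_i^2 .
\]
Summing over $k$, as in Kingman's bound \cite{kingman}, shows that the averages of $\E[\Lambda_k]$ are at most $\nu_i/(2\varepsilon_i)+c$. An interval $(s,t]$ contains at most two incomplete cycles, each contributing at most $c$ to $U_i(t)$. Thus
\begin{equation}\label{eq:U}
\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\E[U_i(t)]\le\frac{\nu_i}{2\varepsilon_i}+3c .
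\end{equation}

Next, put $S_w(t)=\sum_{i\preceq w}\pi_{iw}X_i(t)$. The flows inside the subtree of $w$ cancel, so
\[
S_w(t)-S_w(t-1)=\sum_{i\preceq w}\pi_{iw}B_i(t)-O_w(t).
\]
We show by induction from upstream to downstream that
\begin{equation}\label{eq:S}
S_w(t)\le\sum_{i\preceq w}\pi_{iw}\big(U_i(t)+c\big)\qquad\text{for all }t\ge0 .
\end{equation}
Let $s\le t$ be the last time at which $X_w(s)=0$. Then $S_w(s)=\sum_{u\to w}p_{uw}S_u(s)$, which by the induction hypothesis is at most $\sum_{i\preceq w}\pi_{iw}(U_i(s)+c)-c$. All green slots of $w$ in $(s,t]$ are used, and there are at least $g_w(t-s)/c-c$ of them. Hence
\[
S_w(t)\le\sum_{i\preceq w}\pi_{iw}\Big(U_i(s)+c+\sum_{k=s+1}^t\big(B_i(k)-r_i\big)\Big),
\]
and \eqref{eq:S} follows from the definition of $U_i(t)$.

Since $X_v\le S_v$, the bounds \eqref{eq:U} and \eqref{eq:S} give $x_v\le4cn+\sum_{i\preceq v}\pi_{iv}\nu_i/(2\varepsilon_i)$. If $w$ attains the minimum that defines $\varepsilon_i$, then $\pi_{iv}\le\pi_{iw}$ and
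\[
\frac{\pi_{iv}\nu_i}{2\varepsilon_i}\le\frac n2\cdot\frac{\pi_{iw}^2\nu_i}{\delta_w}.
\]
Let $\Pi_v$ be the maximum in \eqref{eq:prod} below. By \eqref{eq:path} we get $x_v\le4cn+n^2\Pi_v/2$, which is at most $n^2\Pi_v$ because $\Pi_v\ge68c^2$. A path has at most $h$ lights, so the inequality of arithmetic and geometric means gives $\Pi_v\le(68c^2(1+D/h))^h$. This proves our second main result.

\begin{theorem}\label{thm:size}
Under Assumptions \ref{a:net}--\ref{a:file}, for every light $v$,
\begin{equation}\label{eq:prod}
x_v\le n^2\max_{i\preceq v}\prod_{i\preceq u\preceq v}68c^2(1+\hat x_u).
\end{equation}
Consequently,
\[
D\le T\le n^3\big(68c^2(1+D/h)\big)^h .
\]
\end{theorem}

\begin{rem}
We have not tried to optimize the constants. They do not depend on the loads, offsets or turning probabilities. The content of \eqref{eq:prod} is that the predicted queue lengths along a route give an upper bound when they are multiplied, just as they give a lower bound in \eqref{eq:main} when they are added.
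\end{rem}

\section{Green waves}\label{sec:wave}

We turn to the network with side traffic and $d=0$ in \cite[Section 4.2]{bvl}. Subsection \ref{s51} bounds $D$ from above and Subsection \ref{s52} bounds $T$ from below, which shows that Theorem \ref{thm:size} has the right exponent. Subsection \ref{s53} extends Theorem \ref{thm:sign} to batches on the main road.

The cycle length is $20$ and all travel times are zero. There are $h$ main lights, green in slots 1--10, and vehicles leave only after the last one. Each main light $i\ge2$ is also fed by a side light, green in slots 16--18. External arrivals occur at main light $1$ and at the side lights. They are i.i.d.\ from slot to slot, and either Bernoulli or Poisson. All lights follow the FCTL rule unless stated otherwise.

We describe the rates by the slacks $\delta_1>\dots>\delta_h>0$ of the main lights. Thus light $1$ receives on average $\lambda=(10-\delta_1)/20$ vehicles per slot, and the side light of light $i$ receives $s_i=\delta_{i-1}-\delta_i$ vehicles per cycle. In Subsections \ref{s51} and \ref{s52} we assume $\delta_1\le1$.

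\subsection{Predicted queue lengths}\label{s51}

Say that a pattern of $g\le10$ green slots has \emph{platoon form} if it consists of $g-F$ ones followed by $F$ \emph{free} slots. Here $F$ is random and, given $F$, the free slots contain independent copies of a Bernoulli or Poisson variable $Y$ with mean $\lambda\le1/2$. Note that $\E[(1-Y)^2]\le1$.

Consider an FCTL queue with i.i.d.\ cycles whose green input has platoon form. Suppose that, independently, it receives $P$ vehicles during red, with $\E[P]=s$ and $\E[P^2]\le6s$. Assume that its slack $\delta=(1-\lambda)\E[F]-s$ is positive. In our applications the input has exponential tails, so the steady state has finite moments.

Let $X$ and $W$ be the queue lengths at the start and the end of green. The queue does not change during the first $g-F$ slots. Let $z_1,\dots,z_F$ be its lengths at the start of the free slots, and let $b$ of these be positive. In those $b$ slots the queue changes by $Y-1$, and afterwards it stays empty. Equating first and second moments over a cycle gives
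\begin{align*}
s&=(1-\lambda)\E[b],\\
0&=2s\E[W]+\E[P^2]-2(1-\lambda)\E\Big[\sum_{k=1}^Fz_k\Big]+\E[(1-Y)^2]\,\E[b].
\end{align*}
We have $z_k\ge X-\min\{X,10\}$ and $F\min\{X,10\}\le10\min\{F,X\}\le10b$, so $\sum_kz_k\ge FX-10b$. Also $F$ is independent of $X$, $\E[W]\le\E[X]$ and $\E[b]\le2s$. The second equation therefore gives
\[
2\delta\E[X]\le6s+20s+2s .
\]
The mean queue length is largest at the start of green. The output consists of $g-F+b$ ones, followed by arrivals that played no part in determining $b$. We obtain the following lemma.

\begin{lemma}\label{lem:wave}
This queue has mean length at most $14s/\delta$ in every slot. Its output has platoon form with $F'=F-b$ free slots, and $(1-\lambda)\E[F']=\delta$.
\end{lemma}

We apply the lemma to each light of the decomposition.

At main light $1$ we have $F=10$ and $s=10\lambda\le5$, so $\E[P^2]\le s+s^2\le6s$ and $\hat x_1\le70/\delta_1$.

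At the side light of light $i$ we have $F=3$, $s\le s_i\le1$ and slack at least $2$, so the mean queue is at most $7s_i$. Its output in a green slot is either $1$ or the number of arrivals in that slot, so it has second moment at most twice its mean. By the Cauchy--Schwarz inequality, its output per cycle has second moment at most $6s_i$.

By induction, the lemma then applies to main light $i\ge2$ and gives $\hat x_i\le14s_i/\delta_i$. Adding up, and using $\delta_i\le1$,
\begin{equation}\label{eq:D}
D\le70\Big(\frac1{\delta_1}+\sum_{i=2}^h\frac{\delta_{i-1}-\delta_i}{\delta_i}\Big).
\end{equation}

\subsection{True queue lengths}\label{s52}

In a green slot of the main road, exactly one vehicle leaves the network if some main queue is nonempty. Otherwise the $Y$ vehicles that arrive at light $1$ pass all lights. The main road thus acts as a single queue, as in Morrison's reduction of concentrating trees \cite{morrison}.

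We may assume that the network has a steady state with finite mean, since otherwise $T=\infty$. Let $S$ and $S'$ be the total numbers of queued vehicles at the ends of two successive main green periods. Let $A$ be the number of external arrivals in between, which is independent of $S$. Then
\begin{equation}\label{eq:SS}
S'-I=S+A-10,
\end{equation}
where $I$ is the sum of $1-Y$ over the green slots that start with all main queues empty.

Taking means gives $\E[I]=\delta_h$, so the mean number of such slots is $\delta_h/(1-\lambda)\le2\delta_h$. By the Cauchy--Schwarz inequality, $\E[I^2]\le20\delta_h$. If there is such a slot, the main queues are still empty at the end of green. Hence $S'I=R'I$, with $R'$ the total length of the side queues at that moment. Each $Y$ is independent of the past and of all side traffic, so $\E[R'I]\ge0$.

Now square \eqref{eq:SS}. The difference $S'^2-S^2$ is integrable, and it has mean zero by stationarity (truncate both squares and use dominated convergence). Therefore
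\[
2\delta_h\E[S]=\Var A+\delta_h^2-\E[I^2]+2\E[R'I]\ge4-20\delta_h ,
\]
because $\Var A\ge20\lambda(1-\lambda)>4$. The total queue length falls by at most $10$ within a cycle, so
\begin{equation}\label{eq:T}
T\ge2/\delta_h-20 .
\end{equation}
Substituting two choices of slacks into \eqref{eq:D} and \eqref{eq:T} gives our third main result.

\begin{theorem}\label{thm:sharp}
Consider the green wave with $h$ main lights, the FCTL rule, and Bernoulli or Poisson arrivals.
\begin{enumerate}
\item[(i)] If $\delta_i=\theta^{-i}$ with $\theta>1$, then $D\le70h\theta$ and $T\ge2\theta^h-20$.
\item[(ii)] If $\delta_i=(h+1-i)/h$, so that all side flows are equal, then $D\le70(2+\log h)$ and $T\ge2h-20$.
\end{enumerate}
\end{theorem}

With Bernoulli arrivals this network satisfies Assumptions \ref{a:net}--\ref{a:file}, and its longest path has $h$ lights. Letting $\theta\to\infty$ in (i) shows that, for each $h$, the exponent in Theorem \ref{thm:size} cannot be lowered. In particular, $T/D$ is unbounded already for two main lights.

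\subsection{Batches on the main road}\label{s53}

Now take Poisson arrivals at any stable rates. Keep the FCTL rule on the main road, and let the side lights use unit discharge. The output of a main light is not monotone in its input, since a queue can replace a batch by a single departure. We restore monotonicity with the usual branching description of a busy period.

Call a green slot free at main light $i$ if lights $1,\dots,i-1$ are empty when it starts. In the other green slots, one vehicle enters light $i$ and one leaves. In a free slot in which light $i$ is nonempty, one vehicle leaves and $Y$ vehicles join. We regard those that join as the children of the one that leaves. Such a slot is recognized before its arrivals are seen, and belongs to only one light. Every vehicle that reaches a main light during red is therefore the root of an independent Galton--Watson tree, of mean size $1/(1-\lambda)$, which we may sample in advance.

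Let $X_i^*(t)$ count the vehicles that have yet to leave light $i$, in all trees of that light whose roots have arrived. Then $X_i^*(t)>0$ exactly when $X_i(t)>0$. The descendants of the queued vehicles have not been revealed, so
\[
\E[X_i(t)]=(1-\lambda)\E[X_i^*(t)].
\]

The process $X_i^*$ rises by the size of a tree at each red arrival, and falls by one in each free slot in which it is positive. So the $X_i^*$ are the queue lengths of a line with unit discharge, in which light $1$ has no arrivals during green and each red arrival is replaced by an i.i.d.\ number of vehicles. In this line, a vehicle enters light $i$ in precisely those green slots that are not free.

The same correspondence holds between the two decompositions. By the argument for Lemma \ref{lem:wave}, each main platoon has platoon form, so its distribution is determined by that of $F$. By induction on $i$, the distribution of $F$ is the same in both descriptions.

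The proof of \eqref{eq:main} allowed general variables $\xi_u(t)$, so it applies to the starred line. There the main queues have weight $1$ and the side queues have weight $1/(1-\lambda)$. Multiplying by $1-\lambda$ gives the following result.

\begin{theorem}\label{thm:batch}
Consider the green wave with Poisson arrivals at stable rates, the FCTL rule at the main lights and unit discharge at the side lights. Then \eqref{eq:main} holds for every light, and $D\le T$.
\end{theorem}

\section{Conclusions}\label{sec:concl}

For networks with unique routes, unit discharge and the arrivals of Assumption \ref{a:arr}, Algorithm \ref{alg} gives a lower bound on the mean accumulated delay. A signal plan that it rejects for excessive total delay is therefore rightly rejected. A plan that it accepts deserves more caution. When the slack shrinks from light to light, the true total queue length can be of the order of the $h$-th power of the prediction, and for traffic in single file this is the worst case. The constants in our upper bound are far too large for design purposes, and finding realistic ones remains open. It also remains open which networks with Poisson batches, beyond the green wave of Theorem \ref{thm:batch}, satisfy $D\le T$.

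\appendix
\section{Counterexamples}

\paragraph{Routes that rejoin.}
An acyclic graph without unique paths contains two paths from some $u$ to some $v$ that share only their endpoints. Use these paths only, each with probability $1/2$, and give $u$ Bernoulli arrivals at a stable rate. Take $c=3$, with all lights green in slot $1$ only. Let the last links of the two paths have travel times $1$ and $2$, and all other links travel time $0$.

In the network, at most one vehicle reaches $v$ per red period, so $v$ has no overflow. In the decomposition the two streams are independent, and overflow has positive probability. All other contributions to the mean queue lengths agree, so $D>T$. Unique paths are therefore exactly the condition on an acyclic graph under which Theorem \ref{thm:sign} holds for all parameters.

\paragraph{A single light can be overestimated.}
Take three lights in a line, with $c=4$. Light $1$ is green in slots 1--3. In each cycle it receives, with probability $a\in(0,1)$, one vehicle in slot $3$ and one in slot $4$, and otherwise none. Lights $2$ and $3$ are green in slots 1--2. The travel times are $0$ and $2$, and $p_{12}=1$, $p_{23}=1/2$.

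The two vehicles of a pair leave light $1$ in different cycles. Light $2$ therefore uses its second green slot with probability $s=a$ in the network and $s=a^2$ in the decomposition. It uses its first slot with probability $2a-s$. A vehicle from the first slot that continues waits $2$ slots at light $3$, and one from the second slot waits $3/2$ slots on average. The mean total wait per cycle at light $3$ is
\[
\tfrac12\big(2(2a-s)+\tfrac32s\big)=2a-s/4 .
\]
Hence $\hat x_3>x_3$, although Assumptions \ref{a:net}--\ref{a:file} all hold.

\paragraph{Wrapping a platoon around.}
Take $c=4$ and i.i.d.\ Bernoulli variables $B_k$ with mean in $(0,1/2)$. Light $1$ is green in slots 1--3 and receives $B_k$ vehicles in each of slots $1$ and $3$ of cycle $k$. Light $2$ is green in slot $1$, and the travel time is $3$.

The $k$-th red period of light $2$ receives $B_{k-1}+B_k$ vehicles. Wrapping replaces this by $2B_k$ and preserves the mean in each slot. By \eqref{eq:loynes}, the true overflow is at most the average of two successive wrapped overflows. It is strictly smaller when that average is not an integer, which has positive probability. So wrapping overestimates $T$.

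\paragraph{Poisson batches under the FCTL rule.}
Take $c=3$. Light $1$ is green in slot $1$ and has Poisson arrivals with mean $\lambda$ per slot. Light $2$ is green in slots 1--2, and the travel time is $2$. Let $M_k$ be the output of light $1$ in cycle $k$, and $W_k=(W_{k-1}+M_k-2)^+$ the overflow at light $2$. Adding the queue lengths over three slots gives
\begin{equation}\label{eq:x2}
3x_2=3\E[W_0]+2\E[M_0]-\P(M_0>0)-\P(W_0>0,\,M_1=0).
\end{equation}
The same formula with independent $M_k$ gives $3\hat x_2$, and $\hat x_1=x_1$.

Let $a_j=\P(M_0=j)$. An output of two or more leaves light $1$ empty. Let $b_j$ be the probability that the next output then equals $j$. Flow balance shows that light $1$ is empty at the start of green with probability $(1-3\lambda)/(1-\lambda)$. Hence, for $j\ne1$,
\[
a_j=\frac{1-3\lambda}{1-\lambda}\,e^{-\lambda}\frac{\lambda^j}{j!},\qquad b_j=e^{-3\lambda}\frac{\lambda^j}{j!}.
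\]
As $\lambda\to0$ we find $b_0-a_0=4\lambda^2+O(\lambda^3)$, $b_1-a_1=O(\lambda^2)$ and $b_2-a_2=O(\lambda^4)$.

A run of $k$ positive overflows starts with an output of at least three, and needs at least $2k+1$ vehicles in $k$ outputs. In the network, these vehicles all arrived within $3k$ slots, and the generating function of that number of arrivals is at most $e^{3k}$ at the point $1/\lambda$. The same bound holds for a sum of $k$ independent outputs. In both systems, runs that have lasted $k\ge3$ cycles at time $0$ therefore contribute $O(\sum_{k\ge3}e^{3k}\lambda^{2k+1})=O(\lambda^7)$ to \eqref{eq:x2}. We may thus replace $W_0$ by $((M_{-1}-2)^++M_0-2)^+$.

With $\kappa=a_3b_2+a_4b_1+a_5b_0$, listing the remaining cases gives
\[
\E[W_0]=\sum_{j\ge3}(j-2)a_j+\kappa+O(\lambda^6),\qquad
\P(W_0>0,\,M_1=0)=b_0\sum_{j\ge3}a_j+\kappa+O(\lambda^6).
\]
In the decomposition each $b_j$ is replaced by $a_j$, which changes $\kappa$ by $O(\lambda^6)$. Therefore
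\[
D-T=\tfrac13a_3(b_0-a_0)+O(\lambda^6)=\tfrac29\lambda^5+O(\lambda^6),
\]
which is positive for small $\lambda$.

\end{document}
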